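\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sav}{\hat S^{\mathrm{av}}}
\newcommand{\Ssh}{\hat S^{\mathrm{sh}}}

\begin{document}
\title{Stable Predictor Selection in Time Series with Short Blocks\\ and No Discarded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block pair averaging (Bijral, 2019) reduces the false selections of any base procedure by a factor of order $\theta$, the level that defines a low selection probability. Its guarantee pays a full mixing coefficient for every block, and it discards half of the series. We prove a bound in which only the part of the dependence above a chosen level is summed over the blocks. For a series of length $T$, the required block length falls from a power of $T$ to a power of $\log T$ under algebraic uniform mixing, and from $\log T$ to $\log\log T$ for stable vector autoregressions. For uniformly ergodic Markov chains it does not depend on $T$. The bound needs neither stationarity nor unimodality, and it is optimal up to logarithmic factors in one of its three terms. We also show that shifting the blocks improves the factor $\theta$ to $\theta^{3-\epsilon}$ for the same base procedure, under $\beta$-mixing alone.
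\end{abstract}

\section{Introduction}

A forecasting model often has many more candidate lags and exogenous series than useful ones. Stability selection guards against spurious choices by running a selection method on many subsamples and keeping the predictors that recur. Its guarantees rest on the independence of disjoint subsamples, which fails for time series.

Bijral \cite{bijral} addressed this with the block pair average (BPA). A series of length $T$ is cut into blocks of length $a$, every second block is dropped, and the remaining $\mu$ blocks are repeatedly split into two random halves. Among predictors with base selection probability at most $\theta$, his main theorem bounds the expected number selected by BPA by a multiple of $\theta$ times the expected number selected by the base procedure. The proof replaces the blocks by independent copies, at a cost of $\mu\beta(a)$. Hence $a$ must grow like $T^{1/(r+1)}$ when $\beta(a)\asymp a^{-r}$, and like $\log T$ even for a two-state Markov chain. We ask how much of this cost is real, and whether the dropped blocks can be used.

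\subsection{Contribution}

Let $p_k$ be the base selection probability of predictor $k$. Theorem~\ref{thm:bpa} shows that, for every level $\delta$, BPA selects $k$ with probability at most a constant times
\[
p_k^2+p_k\,\delta\log^3(1/\delta)\log^2\mu+\mu\beta_\delta(a).
\]
Here $\beta_\delta\le\beta$ counts only dependence in excess of $\delta$. For Markov chains the factor $\log^2\mu$ is absent. Theorem~\ref{thm:lower} shows that all three terms are needed, apart from the logarithms.

Theorem~\ref{thm:shift} keeps the base procedure and its subsample length but shifts the blocks. At thresholds above $3/4$ the leading term becomes $p_k^{4-\epsilon}$. At thresholds between $1/2$ and $3/4$, false selections and false exclusions are both reduced. The subsamples now touch and overlap, so they cannot be coupled to independent copies. We show instead that each selection event is detected by a martingale that moves only during, or just before, its own subsample.

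\subsection{Related Work}

Stability selection is due to Meinshausen and B\"uhlmann \cite{mb}. Shah and Samworth \cite{ss} introduced complementary pairs, the error criteria used here, and the reduction to simultaneous selection. Beinrucker, Dogan and Blanchard \cite{bdb} split independent data into more parts. With four parts and threshold $\phi$ they obtain the exponent $\lceil4\phi\rceil$, and Theorem~\ref{thm:shift} borrows their counting step. The sharper recent bounds of \cite{mm,bm} concern independent observations and use an additional condition on joint selection. For time series, both \cite{bijral} and the knockoff method of \cite{chi} rely on independent block approximations of the kind developed by Yu \cite{yu}.

Dependence between interlaced sets of times is usually measured by maximal correlation \cite{bradley97,bradley05}. That route cannot give our middle term, since a uniform mixing coefficient $\delta$ allows a correlation of order $\sqrt\delta$ between just two variables. Separating a multiplicative from an additive dependence error goes back to the two-part mixing condition of Bradley and Peligrad \cite{bp}, which compares one past with one future. Our treatment of overlapping subsamples is an analogue for mixing sequences of Finner's inequality \cite{finner} and of the read-$k$ bounds in \cite{glss}, both of which assume independence.

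\section{Preliminaries}

Let $(X_t)_{t\ge1}$ take values in a standard Borel space, and let the observation $Z_t$ be a function of $X_t$. One may take $X=Z$, or let $X_t$ be the state of a Markov model. Put $\F_t=\sigma(X_s:s\le t)$, with $\F_0$ trivial. For a gap $g$ define the random total variation distance
\[
\tau_t(g)=\sup_A\big|\P\big((X_s)_{s>t+g}\in A\mid\F_t\big)-\P\big((X_s)_{s>t+g}\in A\big)\big|.
\]
The $\beta$-mixing coefficient is $\beta(g)=\sup_t\E\tau_t(g)$, and the uniform mixing coefficient is $\bar\tau(g)=\sup_t\|\tau_t(g)\|_\infty$. We work with
\[
\beta_\delta(g)=\sup_t\E(\tau_t(g)-\delta)_+ .
\]
Thus $\beta_\delta\le\beta_0=\beta$, and $\beta_\delta(g)=0$ when $\delta\ge\bar\tau(g)$.

\section{Stable Predictor Selection}

Let $T=2\mu a$ with $\mu\ge2$. The odd blocks are the integer intervals $O_i=(2(i-1)a,(2i-1)a]$ for $1\le i\le\mu$. A \emph{split} is a uniformly random ordered pair $(I,J)$ of disjoint subsets of $\{1,\dots,\mu\}$, each of size $\lfloor\mu/2\rfloor$, drawn independently of the data. It gives two subsamples $O_I=\bigcup_{i\in I}O_i$ and $O_J$ of length $l_T=\lfloor\mu/2\rfloor a$.

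The base procedure is any measurable map from the observations in a subsample to a set of predictors. Write $\hat S_{l_T}$ for its output on $O_I$, and put
\[
p_k=\P(k\in\hat S_{l_T}),\qquad L_\theta=\{k:p_k\le\theta\},\qquad H_\theta=\{k:p_k>\theta\}.
\]
The complement of a selected set $\hat S$ is written $\hat N$.

\subsection{Definitions}

\begin{definition}[Block pair average \cite{bijral}]
Draw $B$ independent splits. The set $\Sav$ consists of the predictors selected on at least a fraction $\phi$ of the $2B$ subsamples.
\end{definition}

\begin{definition}[Shifted block average]
Let $a=Kg$ for integers $K,g\ge1$. For each shift $o\in\{0,g,\dots,(2K-1)g\}$, draw an independent split and form $O_I+o$ and $O_J+o$. The set $\Ssh$ consists of the predictors selected on at least a fraction $\phi$ of these $4K$ subsamples.
\end{definition}

The shifted blocks end before time $T+a$. We suppose these observations are available; otherwise lower $\mu$ by one. For a stationary series, shifting does not change $p_k$.

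\subsection{Assumptions}

The theorems hold without any condition on the mixing rate. They involve
\[
\Lambda=1\ \text{ if $X$ is a Markov chain (possibly inhomogeneous)},\qquad
\Lambda=\lceil\log_2\mu\rceil\ \text{ otherwise}.
\]
The following assumptions are used only in Section~\ref{sec:practice}, to turn the bounds into block lengths.
\begin{enumerate}
\item \textbf{Assumption 1.} $p_k\ge\theta_0>0$ for all $k$. This is the first assumption of \cite{bijral}.
\item \textbf{Assumption 2.} $X$ is the state of a stationary, stable vector autoregression. Its i.i.d.\ innovations $u_t$ have a finite exponential moment, and the total variation distance between the laws of $u_t+v$ and $u_t$ is $O(|v|)$.
\end{enumerate}
Assumption 2 covers stable VAR-X models with autoregressive exogenous series and nondegenerate Gaussian or Laplace noise.

\section{Block Averaging -- Analysis}

\begin{theorem}\label{thm:bpa}
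Let $\frac12+\frac1B\le\phi\le1$, $j=\lceil(2\phi-1)B\rceil$ and $\kappa=\frac{B(B-1)}{j(j-1)}$. For $\delta\in(0,\frac12]$ and $\eta\in(0,1]$ put
\[
\lambda=17\eta^{-1}\Lambda^2\,\delta\log^3(1+1/\delta).
\]
Then, for every process and every base procedure,
\begin{equation}\label{eq:main}
\P(k\in\Sav)\le(1+\eta)\kappa\big\{p_k^2+2\lambda p_k+4\mu\beta_\delta(a)\big\}.
\end{equation}
Consequently, for every $\theta$,
\[
\E|\Sav\cap L_\theta|\le(1+\eta)\kappa\big\{(\theta+2\lambda)\,\E|\hat S_{l_T}\cap L_\theta|+4\mu\beta_\delta(a)|L_\theta|\big\}.
\]
\end{theorem}

\begin{enumerate}
\item \emph{Remark 1.} Letting $\delta\downarrow0$ recovers the false selection bound of \cite{bijral} up to constants, without stationarity or unimodality.
\item \emph{Remark 2.} We allow the selection probability to depend on which blocks are drawn. If it does not, $\kappa$ can be replaced by $1/(2\phi-1)$. For $\phi=0.8$ and $B=50$ these constants are $2.82$ and $1.67$. The constant in \cite{bijral}, which assumes unimodality, is $1.65$.
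\item \emph{Remark 3.} The bound on false exclusions stated in \cite{bijral} does not hold as written. At $\phi=1$ it asserts a reduction by the factor $4(1-\theta)/(B+1)$, whereas $\P(k\notin\Sav)\ge1-p_k$. The next theorem controls both errors at a single threshold.
\end{enumerate}

For the shifted average and $\phi\in(0,1]$, define
\begin{equation}\label{eq:chi}
d=\lceil4\phi\rceil,\qquad j_\phi=\Big\lceil K\,\frac{4\phi-d+1}{5-d}\Big\rceil,\qquad
\chi(\phi)=\frac{d\,j_\phi}{j_\phi+1}.
\end{equation}
Then $\chi(\phi)\to\lceil4\phi\rceil$ as $K\to\infty$.

\begin{theorem}\label{thm:shift}
Let $Z$ be stationary and $C_0=10^6$. For $\delta\ge0$ and an integer $N\ge1$ put
\begin{equation}\label{eq:param}
\lambda'=2^{-N}+C_0N^2\Lambda^2\delta,\qquad
\varepsilon=2^{-N}+C_0N^3\mu\beta_\delta(g).
\end{equation}
Then, for every base procedure and every $\phi\in(0,1)$,
\begin{align*}
\P(k\in\Ssh)&\le16^K\{e(p_k+\lambda')\}^{\chi(\phi)}+4K\varepsilon,\\
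\P(k\notin\Ssh)&\le16^K\{e(1-p_k+\lambda')\}^{\chi(1-\phi)}+4K\varepsilon.
\end{align*}
\end{theorem}

\begin{enumerate}\setcounter{enumi}{3}
\item \emph{Remark 4.} For $\phi>3/4$ the first exponent tends to $4$, against $2$ for BPA. For $1/2<\phi<3/4$ the two exponents tend to $3$ and $2$. Taking $\delta=0$ gives a result under $\beta$-mixing alone.
\item \emph{Remark 5.} No exponent above $4$ is valid for all $\mu$. Flag the observations independently with probability $\theta^{1/l_T}$, and select when the whole subsample is flagged. Then $p_k=\theta$, all subsamples select with probability at least $\theta^{(T+a)/l_T}$, and $(T+a)/l_T\to4$.
\item \emph{Remark 6.} One could instead shorten the blocks to make room for gaps, and combine \cite{bdb} with \cite{yu}. That changes $l_T$, and hence $p_k$ and $L_\theta$. It also retains the full error $\mu\beta$.
\end{enumerate}

\begin{theorem}\label{thm:lower}
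Let $0<x\le\theta\le\frac14$ and $\pi\in[0,1]$. There are a stationary process $X=Z$ and a base procedure with $\theta/2\le p_k\le\theta$ such that
\[
\bar\tau(g)\le4\pi\ \text{ and }\ \beta(g)\le4\pi x/\mu\quad\text{for all }g,\qquad
\bar\tau(g)=0\quad\text{for }g\ge4a,
\]
and, for every $\phi\le1$,
\[
\P(k\in\Sav)\ge3^{-B}(\theta^2+\pi x)/16 .
\]
If $\mu$ is even and $\phi<3/4$, then $3^{-B}$ can be replaced by $(3-4\phi)/(4-4\phi)$.
\end{theorem}

\begin{enumerate}\setcounter{enumi}{6}
\item \emph{Remark 7.} Take $(\pi,x)=(\delta/4,\theta)$ or $(1,\min\{\theta,\mu b/4\})$. For fixed $B$, the worst case of $\P(k\in\Sav)$ subject to $p_k\le\theta$ and $\beta_\delta(a)\le b$ is then at least a constant times
\[
\theta^2+\delta\theta+\min\{\theta,\mu b\}.
\]
Markov's inequality gives $\P(k\in\Sav)\le\theta/\phi$. Together with this, \eqref{eq:main} matches the lower bound up to the logarithms in $\lambda$.
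\end{enumerate}

\section{Theory in Practice}\label{sec:practice}

Fix $B$ and $\phi$, and let $\theta\le1/4$. In Theorem~\ref{thm:bpa} take $\eta=1$ and $\delta=c\,\theta\Lambda^{-2}\log^{-3}(\Lambda/\theta)$, where the absolute constant $c$ is small enough that $2\lambda\le\theta$. Then
\begin{equation}\label{eq:goal}
\E|\Sav\cap L_\theta|\le6\kappa\theta\,\E|\hat S_{l_T}\cap L_\theta|
\end{equation}
whenever $\bar\tau(a)\le\delta$. Under Assumption 1 it is enough that $4\mu\beta_\delta(a)\le\theta\theta_0$. Table~\ref{tab} lists the resulting block lengths.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Dependence & Required in \cite{bijral} & Sufficient here & Necessary\\
\midrule
$\beta(g)\lesssim g^{-r}$ & $(T/\theta^2)^{1/(r+1)}$ & $(T/\theta^2)^{1/(r+1)}$ & $(T/\theta^2)^{1/(r+1)}$\\
$\bar\tau(g)\lesssim g^{-r}$ & $(T/\theta^2)^{1/(r+1)}$ & $\{\theta^{-1}\log^2T\,\log^3(\theta^{-1}\log T)\}^{1/r}$ & $\theta^{-1/r}$\\
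Markov, $\bar\tau(g)\lesssim\gamma^g$ & $\log(T/\theta)$ & $\log(1/\theta)$ & $\log(1/\theta)$\\
Assumption 2 & $\log(T/\theta)$ & $\log(\theta^{-1}\log T)$ & not determined\\
\bottomrule
\end{tabular}
\caption{Order of the block length for \eqref{eq:goal}, with $\theta$ small, $\theta_0=\theta/2$ and $0<\gamma<1$. Our second and third rows do not need Assumption 1.}\label{tab}
\end{table}

For the last row, let the autoregression have order $s$, and start two copies at states $x$ and $x'$. After $a+1-s$ common innovations their distance is $O(\gamma^a|x-x'|)$ for some $\gamma<1$. A shift of that order in the next $s$ innovations makes the states equal. Hence $\tau_t(a)\le C\gamma^a(1+|X_t|)$. Since $X_t$ has an exponential moment, $\beta_\delta(a)\le C\exp(-c\delta\gamma^{-a})$, with constants depending on the model. This gives the stated length.

The first two necessary lengths follow from Theorem~\ref{thm:lower}. Take $\pi=1$ and $x\asymp\min\{\theta,\mu a^{-r}\}$ for the first, and $\pi\asymp a^{-r}$ and $x=\theta$ for the second.

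For the third, let $X_t=0$ for $t<a$ and $X_a\sim\mathrm{Bernoulli}(\theta)$. Afterwards let state $1$ survive each step with probability $\gamma$, with $0$ absorbing, and select on seeing a $1$. Then $\bar\tau(g)\le\gamma^g$ and $p_k\le\theta$. Each split separates $O_1$ from $O_2$ with probability at least $1/3$, so $\P(k\in\Sav)\ge3^{-B}\theta\gamma^{a+1}$. The optimal length for this class is therefore
\[
a=(1+o(1))\frac{\log(1/\theta)}{\log(1/\gamma)}\qquad(\theta\to0),
\]
and Theorem~\ref{thm:bpa} attains it, including the leading constant.

For the shifted average, suppose that Assumption 1 holds with $\theta_0<1$ and that $\phi>1/2$. Take $N=\lceil4\log_2(1/\theta_0)\rceil$ and $\delta=\theta_0/(C_0N^2\Lambda^2)$. If $C_0N^3\mu\beta_\delta(g)\le\theta_0^4$, then $\lambda'\le2\theta_0$ and $\varepsilon\le2\theta_0^4$. Theorem~\ref{thm:shift} then gives, with $C_K$ depending only on $K$,
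\[
\E|\Ssh\cap L_\theta|\le C_K\,\theta^{\chi(\phi)-1}\,\E|\hat S_{l_T}\cap L_\theta|.
\]
If also $\phi<3/4$ and $p_k\le1-\theta_0$ for all $k$, then
\[
\E|\hat N^{\mathrm{sh}}\cap H_\theta|\le C_K\,(1-\theta)^{\chi(1-\phi)-1}\,\E|\hat N_{l_T}\cap H_\theta|.
\]
For fixed $K$ and $\theta_0$, the block length depends on $T$ as in the sufficient column of Table~\ref{tab}.

\section{Conclusion}

Under $\beta$-mixing alone, the block length required in \cite{bijral} has the right order for BPA. The cause is rare episodes of strong dependence, while uniformly weak dependence accumulates at most polylogarithmically. Shifting the blocks makes the whole series usable and nearly doubles the error exponent. Our constants are large, especially in Theorem~\ref{thm:shift}, so the results describe rates and are not tuning rules. We do not know whether the factor $\Lambda^2$ can be removed for non-Markov series with an algebraic uniform mixing rate.

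\section{Appendix}

\subsection{Two lemmas}

A \emph{family} is a set of integer triples $(l,c,r)$ in which the intervals $(l,c]$ are pairwise disjoint and the intervals $(c,r]$ are pairwise disjoint. The first lemma is the dyadic decomposition from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:dyadic}
The set $\{(i,i'):1\le i<i'\le n\}$ is a disjoint union of rectangles $(l,c]\times(c,r]$ whose triples form $\lceil\log_2n\rceil$ families. Each value of $c$ occurs at most once.
\end{lemma}
\begin{proof}
For $0\le h<\lceil\log_2n\rceil$, take the triples $(c-2^h,c,\min\{c+2^h,n\})$ with $c<n$ an odd multiple of $2^h$. A pair belongs only to the rectangle of the smallest dyadic interval containing both of its entries.
\end{proof}

The second is a conditional, truncated form of the classical covariance inequality for uniform mixing; compare \cite[(1.13)]{bradley05}.

\begin{lemma}\label{lem:cut}
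Let $\cH\subset\F_t$, and let $M\in[0,1]$ be measurable with respect to $\cH\vee\sigma(X_s:s>t+g)$. Put
\[
U=M-\E[M|\cH],\qquad v=\E[U^2|\F_t]+\E[U^2|\cH],\qquad \xi_t=(\tau_t(g)-\delta)_+ .
\]
Then $|\E[U|\F_t]|\le2\sqrt{\delta v}+\xi_t+\E[\xi_t|\cH]$.
\end{lemma}
\begin{proof}
Let $\nu$ and $\bar\nu$ be the conditional laws of $(X_s)_{s>t+g}$ given $\F_t$ and $\cH$, and let $\Delta$ be their total variation distance. Comparing both with the unconditional law gives
\[
\Delta\le\tau_t(g)+\E[\tau_t(g)|\cH]\le2\delta+\xi_t+\E[\xi_t|\cH].
\]
With its $\cH$-measurable argument fixed, $U$ is a function of the future with oscillation at most one, and $u:=\E[U|\F_t]=\int U\,d(\nu-\bar\nu)$. Thus $|u|\le\Delta$. Cauchy--Schwarz with respect to $|\nu-\bar\nu|\le\nu+\bar\nu$ gives $u^2\le2\Delta v$. If $\Delta>0$, put $\alpha=\min\{1,2\delta/\Delta\}$. Then
\[
|u|\le\alpha\sqrt{2\Delta v}+(1-\alpha)\Delta\le2\sqrt{\delta v}+(\Delta-2\delta)_+ .\qedhere
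\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:bpa}}

\begin{proposition}\label{prop:pair}
Fix disjoint sets $I,J\subset\{1,\dots,\mu\}$. Let $f,h\in[0,1]$ be functions of $X$ on $O_I$ and on $O_J$ respectively. With $\lambda$ as in Theorem~\ref{thm:bpa},
\[
\E[fh]\le(1+\eta)\Gamma(f,h),\qquad
\Gamma(f,h):=\E f\,\E h+\lambda(\E f+\E h)+4\mu\beta_\delta(a).
\]
\end{proposition}
\begin{proof}
Let $A$ be the smallest constant such that $\E[fh]\le A\,\Gamma(f,h)$ for all such $f,h$. It is finite because $\lambda>0$. We bound $A$ in terms of itself. Fix $f,h$ and write $x=\E f$, $y=\E h$ and $\ell=\log(1+1/\delta)\ge1$.

\emph{Step 1: decomposition.} Let $\cH_c$ be generated by $X$ on the blocks $O_i$ with $i\in I$ and $i\le c$, and put $M_c=\E[f|\cH_c]$. Define $M'_c$ in the same way from $h$ and $J$. The increments $\Delta M_i$ and $\Delta M'_i$ vanish outside $I$ and $J$ respectively, so
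\[
\E[fh]-xy=\sum_{i<i'}\E[\Delta M'_i\,\Delta M_{i'}]+\sum_{i<i'}\E[\Delta M_i\,\Delta M'_{i'}].
\]
By symmetry we treat the first sum. By Lemma~\ref{lem:dyadic} it is a sum over $\lceil\log_2\mu\rceil$ families of terms $\E[UV]$, where
\[
U=M_r-M_c,\qquad V=M'_c-M'_l .
\]
Let $t_c$ be the last time in $O_c$. If $X$ is Markov, then $M_i=\E[f|\F_{t_i}]$ for $i\in I$. For $i'\in I$, let $l$ be its predecessor in $I$, or $0$ if there is none. The terms with $i\le l$ vanish, so the single family of triples $(l,i'-1,i')$ suffices. In either case there are $\Lambda$ families and at most $\mu$ triples.

The weight $w=\delta+\max\{M'_l,M'_c\}$ and the increment $V$ are $\F_{t_c}$-measurable, and $|V|\le1$. For any $\rho>0$, Lemma~\ref{lem:cut} and the inequality $2\sqrt{\delta v}\,|V|\le\rho wv+\delta V^2/(\rho w)$ give
\begin{equation}\label{eq:triple}
\E[UV]\le\rho\,\E\big[w(U^2+\E[U^2|\cH_c])\big]+\frac\delta\rho\,\E\frac{V^2}{w}+2\beta_\delta(a).
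\end{equation}
In Steps 2 and 3, sums run over one family.

\emph{Step 2: the second term.} The function $\psi(z)=(z+\delta)\log(1+z/\delta)-z$ satisfies $\psi''(z)=1/(z+\delta)$ and $0\le\psi(z)\le\ell z$ on $[0,1]$. Taylor's formula gives $\E[V^2/w]\le2\E[\psi(M'_c)-\psi(M'_l)]$. Since $\E\psi(M'_c)$ is nondecreasing in $c$,
\begin{equation}\label{eq:second}
\sum\E[V^2/w]\le2\E\psi(h)\le2\ell y.
\end{equation}

\emph{Step 3: the first term.} Let $Q=\sum(U^2+\E[U^2|\cH_c])$, so that $\E Q\le2x$. We bound its tail by Garsia's argument \cite{garsia}. Order the summands in time. Each is at most $5/4$ and is $\cH_r$-measurable. Given $\cH_r$, the later summands have total mean at most $2\operatorname{Var}(f|\cH_r)\le1/2$. Stopping when the partial sum first exceeds $z\ge0$ gives $\E(Q-z)_+\le2\P(Q>z)$. The left side has derivative $-\P(Q>z)$ almost everywhere, and therefore
\[
\E(Q-2\ell)_+\le e^{-\ell}\,\E Q\le2\delta x .
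\]
Put $f^*=\min\{Q/(2\ell),1\}$ and $h^*=(\max_cM'_c-\delta)_+$. These are again $[0,1]$-valued functions of $X$ on $O_I$ and $O_J$. We have $\E f^*\le x/\ell$, and Doob's inequality gives $\E h^*\le\int_\delta^1(y/z)\,dz\le\ell y$. Hence $\Gamma(f^*,h^*)\le\ell\,\Gamma(f,h)$. As $w\le2\delta+h^*$,
\begin{equation}\label{eq:first}
\sum\E\big[w(U^2+\E[U^2|\cH_c])\big]\le6\delta x+2\ell\,\E[f^*h^*]\le6\delta x+2\ell^2A\,\Gamma(f,h).
\end{equation}

\emph{Step 4: conclusion.} Sum \eqref{eq:triple} over all families, use \eqref{eq:second} and \eqref{eq:first}, and add the symmetric bound. This yields
\[
\E[fh]\le xy+\Lambda\Big(6\rho\delta+\frac{2\delta\ell}\rho\Big)(x+y)+4\mu\beta_\delta(a)+4\Lambda\rho\ell^2A\,\Gamma(f,h).
\]
With $\rho=\eta/(8\Lambda\ell^2)$, the coefficient of $x+y$ is at most $\lambda$. Thus $A\le1+\eta A/2$, and so $A\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bpa}]
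Let $E_b$ be the event that both halves of split $b$ select $k$. As in \cite{ss}, $k\in\Sav$ implies that at least $j$ of these events occur. Markov's inequality for the number of pairs of events that occur gives $\P(k\in\Sav)\le\kappa\,\P(E_1\cap E_2)$.

Given the splits, let $w_b$ be the average of the two selection probabilities in split $b$. By Proposition~\ref{prop:pair}, the conditional probability of $E_1\cap E_2$ is at most
\[
(1+\eta)\min_{b=1,2}\{w_b^2+2\lambda w_b+4\mu\beta_\delta(a)\}
\le(1+\eta)\{w_1w_2+2\lambda w_1+4\mu\beta_\delta(a)\}.
\]
The variables $w_1,w_2$ are independent with mean $p_k$, which proves \eqref{eq:main}. Summing over $L_\theta$ gives the second claim. In the case of Remark 2 we have $w_b=p_k$, and we use $\P(k\in\Sav)\le(B/j)\P(E_1)$ instead.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shift}}

Let $S$ be a fixed union of fewer than $\mu$ intervals of times. Its \emph{padded} version
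\[
S^+=\{t\ge1:S\cap[t,t+g]\ne\emptyset\}
\]
adds the $g$ times before each interval.

\begin{proposition}\label{prop:mart}
Let $A\in\sigma(X_s:s\in S)$, and let $\lambda',\varepsilon$ be as in \eqref{eq:param}. There are positive $\F_t$-measurable variables $R_t$, $t\in S^+$, with $\E[R_t|\F_{t-1}]=1$ and
\[
\P\Big(A\cap\Big\{\prod_{t\in S^+}R_t<\frac1{e(\P(A)+\lambda')}\Big\}\Big)\le\varepsilon .
\]
\end{proposition}

Write $f=\mathbf 1_A$ and $D_s=\E[\,\cdot\,|\F_s]-\E[\,\cdot\,|\F_{s-1}]$. Call $c\ge1$ a \emph{cut} if $c\notin S^+$ and $c+1\in S^+$. There are fewer than $\mu$ cuts. With $\xi_c$ as in Lemma~\ref{lem:cut}, the martingale
\[
W_t=\E\Big[\sum_{\text{cuts }c}\xi_c\,\Big|\,\F_t\Big]
\]
has mean at most $\mu\beta_\delta(g)$. We first show that little is learned about $A$ outside $S^+$.

\begin{lemma}\label{lem:outside}
Fix $t\ge0$, and let $\alpha_s\in[0,1]$ be predictable and zero for $s\in S^+$. For $y>0$,
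\[
\P\Big(\max_{t'>t}\sum_{t<s\le t'}\alpha_sD_sf>y\,\Big|\,\F_t\Big)
\le\frac{32\delta\Lambda^2\,\E[f|\F_t]}{y^2}+\frac{16W_t}{y}.
\]
\end{lemma}
\begin{proof}
Let $t_1<\dots<t_n$ be the cuts after $t$, and set $t_0=t$ and $t_{n+1}=\infty$. For $0\le i\le n$ put
\[
\cH_i=\F_t\vee\sigma(X_s:s\in S,\ s\le t_{i+1}),\qquad M_i=\E[f|\cH_i].
\]
If $s\in(t_{i-1},t_i]\setminus S^+$, then $S$ does not meet $[s,t_i]$, so $M_{i-1}$ is $\F_{s-1}$-measurable. Hence
\[
D_sf=\sum_{i'=i}^nD_s(M_{i'}-M_{i'-1}),
\]
where the sum is empty if $i=n+1$.

Apply Lemma~\ref{lem:dyadic} to the pairs $(i,i'+1)$, noting that $n+1\le\mu$. If $X$ is Markov, then for $i\ge1$ we have $M_i=\E[f|\F_{s_i}]$, where $s_i>t_i$ is the last point of $S$ before $t_{i+1}$. Only the term $i'=i$ then survives, and the single family of triples $(i-1,i,i+1)$ suffices. In both cases there are at most $\Lambda$ families.

To a triple $(l,c,r)$ attach $U=M_{r-1}-M_{c-1}$ and $u=\E[U|\F_{t_c}]$. Since $S$ does not meet $(t_c,t_c+g]$, Lemma~\ref{lem:cut} applies with $\cH=\cH_{c-1}$. Truncating $u$ at $\pm2\sqrt{\delta v}$ writes it as a sum $u'+u''$ of $\F_{t_c}$-measurable variables with
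\[
|u'|\le2\sqrt{\delta v},\qquad|u''|\le\xi_{t_c}+\E[\xi_{t_c}|\cH_{c-1}].
\]
Summing over all triples, define
\[
f'=\sum(u'-\E[u'|\F_{t_l}]),\qquad f''=\sum(u''-\E[u''|\F_{t_l}]).
\]
Now $D_s(u-\E[u|\F_{t_l}])$ equals $D_sU$ for $s\in(t_l,t_c]$ and is zero otherwise. Therefore $D_sf=D_sf'+D_sf''$ for all $s>t$ outside $S^+$.

Given $\F_t$, the terms of $f'$ within one family are orthogonal, and so are the variables $U$ within one family. Each cut is used at most once. It follows that
\[
\E[f'^2|\F_t]\le8\delta\Lambda^2\,\E[f|\F_t],\qquad\E[|f''|\mid\F_t]\le4W_t .
\]
Apply Doob's inequality at level $y/2$ to the transform of $f'$. To the transform of $f''$ apply Burkholder's inequality \cite{burk} at the same level. It states that a transform of a real martingale $(m_s)$ by predictable multipliers in $[-1,1]$ ever reaches absolute value $z$ with probability at most $2\sup_s\E|m_s|/z$. Adding the two bounds proves the lemma.
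\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mart}]
If $\lambda'\ge1$, take $R_t=1$. Otherwise put
\[
Y_t=\lambda'+\E[f|\F_t],\qquad R_t=\frac{Y_t}{Y_{t-1}},\qquad
G_t=\sum_{s\le t,\ s\notin S^+}\frac{D_sf}{Y_{s-1}}.
\]
These processes are constant after the last time in $S$ has passed. On $A$, the product of all the $R_t$ is at least $1/(\P(A)+\lambda')$, while their product outside $S^+$ is at most $e^{G_\infty}$. It therefore suffices to prove that $\P(A\cap\{G_\infty>1\})\le\varepsilon$.

\emph{Step 1: stopping at strong dependence.} Let $\omega=1/(C_0N^3)$ and $b=1/(2N)$, and let $\sigma$ be the first $t\ge0$ with $W_t>\omega Y_t$. By optional stopping,
\begin{equation}\label{eq:stop}
\P(A\cap\{\sigma<\infty\})\le\E[Y_\sigma;\sigma<\infty]\le W_0/\omega\le C_0N^3\mu\beta_\delta(g).
\end{equation}

\emph{Step 2: the increments of $G$ before $\sigma$ are at most $b$.} Let $s\notin S^+$. If there is no cut $c\ge s$, then $D_sf=0$. Otherwise let $c$ be the first one. Obtain $\bar f$ from $f$ by integrating out the variables after time $c+g$ under their unconditional law. Then $\bar f$ is $\F_{s-1}$-measurable and $|\E[f|\F_c]-\bar f|\le\delta+\xi_c$. Hence $|D_sf|\le2\delta+W_{s-1}+W_s$. For $s<\sigma$, using $Y_s=Y_{s-1}+D_sf$, we get
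\[
\frac{D_sf}{Y_{s-1}}\le\frac{2\delta/\lambda'+2\omega}{1-\omega}\le b .
\]

\emph{Step 3: one rise of $G$.} We claim that for every stopping time $\upsilon$,
\begin{equation}\label{eq:half}
\P\big(G_t-G_\upsilon>b\text{ for some }\upsilon<t<\sigma\mid\F_\upsilon\big)\le\tfrac12 .
\end{equation}
For $0\le i\le N$ put
\[
z_i=2^i\lambda',\qquad b_i=b\max\{2^{-i/3}/10,\ 1/(4N)\}.
\]
The intervals $[z_i,2z_i)$ cover the range of $Y$. Since $\sum_i2^{-i/3}<5$, we have $\sum_ib_i\le b$. Write $G_t-G_\upsilon=\sum_iG^i_t/z_i$, where
\[
G^i_t=\sum_{\upsilon<s\le t,\ s\notin S^+}\frac{z_i}{Y_{s-1}}\mathbf 1\{z_i\le Y_{s-1}<2z_i\}\,D_sf .
\]
Let $\upsilon_i$ be the first $t\ge\upsilon$ with $Y_t\in[z_i,2z_i)$. The process $G^i$ is zero up to time $\upsilon_i$. So the event in \eqref{eq:half} implies that, for some $i$, both $\upsilon_i<\sigma$ and $\max_tG^i_t>b_iz_i$.

On $\{\upsilon_i=t<\sigma\}$ we have $\E[f|\F_t]\le2z_i$ and $W_t\le2\omega z_i$. Applying Lemma~\ref{lem:outside} on each of these events bounds the left side of \eqref{eq:half} by
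\[
\sum_{i=0}^N\Big(\frac{64\delta\Lambda^2}{b_i^2z_i}+\frac{32\omega}{b_i}\Big)
\le\frac{128000\,N^2\Lambda^2\delta}{\lambda'}+512\,\omega N^3<\frac12 .
\]

\emph{Step 4: iteration.} We iterate as in the John--Nirenberg inequality. Starting from time $0$, record the successive times before $\sigma$ at which $G$ exceeds its last recorded value by more than $b$. By \eqref{eq:half}, there are $N$ or more such rises with probability at most $2^{-N}$. By Step 2, each rise is at most $2b$. If $\sigma=\infty$ and there are fewer than $N$ rises, then $G_\infty\le2b(N-1)+b<1$. Together with \eqref{eq:stop}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
For each shift $o<a$, group the four subsamples with shifts $o$ and $o+a$. This gives $K$ groups, each consisting of four disjoint sets. The pads $S^+\setminus S$ within a group are disjoint, because they precede different blocks. They lie in the residue classes $(o-g,o]$ modulo $a$, so pads from different groups are disjoint too. Thus any time lies in at most $j+1$ of the padded sets from any $j$ groups.

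Take $d$ and $j=j_\phi$ from \eqref{eq:chi}. If $n$ groups contain at least $d$ selections of $k$, then the total number of selections is at most $4n+(d-1)(K-n)$. So $k\in\Ssh$ forces $n\ge j$. In that case $k$ is selected on every member of a collection $\mathcal A$ made of $d$ subsamples from each of $j$ groups. There are at most $16^K$ such collections.

Condition on the splits. For each subsample $S$, let $p_k(S)$ be its selection probability, and apply Proposition~\ref{prop:mart} to its selection event to obtain factors $R^S_t$. The exceptional events have total probability at most $4K\varepsilon$. For fixed $\mathcal A$, consider
\[
\prod_{S\in\mathcal A}\ \prod_{t\in S^+}(R^S_t)^{1/(j+1)} .
\]
At most $j+1$ factors carry any given time $t$. By H\"older's inequality, their product has mean at most one given $\F_{t-1}$. The whole product therefore has mean at most one, and Markov's inequality gives
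\[
\P(k\in\Ssh\mid\text{splits})\le4K\varepsilon+\sum_{\mathcal A}\prod_{S\in\mathcal A}\{e(p_k(S)+\lambda')\}^{1/(j+1)} .
\]
The splits for different shifts are independent. Each shift contributes at most two factors, each with exponent at most $1/2$, and $\E p_k(S)=p_k$ by stationarity. By H\"older's inequality again, each product has mean at most $\{e(p_k+\lambda')\}^{dj/(j+1)}$. This proves the first bound. The second is the first applied to the complementary base procedure at threshold $1-\phi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\nu=x/T$. For $t\in\mathbb Z$ take independent Bernoulli variables $\epsilon_t,\epsilon'_t,\epsilon''_t$ with means $\nu,\pi,\theta/2$. Call $t$ a \emph{mark} if $\epsilon_t=1$, and put
\[
A_t=\epsilon_t\prod_{0<i<2a}(1-\epsilon_{t-i}),\qquad
V_t=\max\{\epsilon_t,\ \epsilon'_tA_{t-2a}\},\qquad Z_t=(V_t,\epsilon''_t).
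\]
Thus a mark with no recent predecessor is echoed $2a$ steps later with probability $\pi$. The base procedure selects $k$ if $V_t=1$ somewhere in the subsample, or if $\epsilon''_t=1$ at its first time. Then $\theta/2\le p_k\le\theta/2+2\nu l_T\le\theta$.

\emph{Mixing.} The process is $4a$-dependent. Fix $t$, and define $Z^\circ$ by deleting all marks up to time $t$. Its future is independent of all variables up to time $t$. The futures of $Z$ and $Z^\circ$ can differ only if $(t-2a,t]$ contains a mark, an event $E$ of probability at most $x/\mu$. Even then only two echoes are affected. One belongs to the only $s\in(t-2a,t]$ with $A_s=1$, if there is one, and the other to the first mark after $t$. Given all variables up to time $t$, the futures therefore differ with probability at most $2\pi\mathbf 1_E$. Hence
\[
\tau_t(g)\le2\pi\{\P(E|\F_t)+\P(E)\},
\]
which gives both mixing bounds.

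\emph{Selection.} Consider two events. In the first, $(-2a,T]$ contains exactly one mark, which lies in $O_1\cup\dots\cup O_{\mu-1}$ and is echoed. Its probability is
\[
(\mu-1)a\nu(1-\nu)^{T+2a-1}\pi\ge\pi x/8 .
\]
In the second, $\epsilon''_t=1$ at the first times of both $O_1$ and $O_2$, which has probability $\theta^2/4$. Their union has probability at least $(\theta^2+\pi x)/16$.

On this union there are two odd blocks such that every subsample containing either of them selects $k$. A split puts one in each half with probability $2\lfloor\mu/2\rfloor^2/(\mu(\mu-1))\ge1/3$. So all $2B$ subsamples select with conditional probability at least $3^{-B}$.

If $\mu$ is even, a subsample misses both blocks with probability at most $1/4$. By Markov's inequality, the selection frequency is then at least $\phi$ with conditional probability at least $1-1/(4-4\phi)$.
\end{proof}

\end{document}
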